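# Weak Subgradients of Set-Valued Mappings and the Density of the Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Long, Peng and Li (J. Optim. Theory Appl., 162:1–12, 2014) stated an existence theorem for weak subgradients of set-valued mappings in which conditions on the contingent derivative replace all continuity assumptions. We show that it is false in general and determine its exact range in Banach spaces. There is a cardinal $\mathfrak w$ such that, for every infinite-dimensional Banach domain space and every Banach image space ordered by a closed, convex, pointed cone with nonempty interior, the theorem holds if and only if the density of the image space is less than $\mathfrak w$. We prove that $\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N)\}\le\mathfrak w\le 2^{\aleph_0}$. Thus, in this setting, the theorem is true for separable image spaces, false for $\ell_\infty$, and independent of ZFC for image spaces of density $\aleph_1$. Examples show that completeness cannot be omitted for either space.

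**Keywords** Weak subgradient · Set-valued mapping · Contingent derivative · Automatic continuity · Independence

## 1 Introduction

Weak subgradients extend the subgradient inequality of convex analysis to problems with several objectives. They were defined for vector-valued mappings by Chen and Craven [1], and for set-valued mappings by Yang [2] and, in a stronger form, by Chen and Jahn [3]. The existence theorems of Chen and Jahn [3], Peng et al. [4] and Hernández and Rodríguez-Marín [5] concern cone-convex mappings that are upper semicontinuous at the reference point. Zălinescu [6] proved an extension theorem which requires instead that the epigraph have an interior point, and Li and Guo [7] used his work to study weak subdifferentials. Some topological assumption is unavoidable: Zălinescu [8] observed that a discontinuous linear functional refutes [7, Theorem 3.1]. In Banach spaces, a closed convex epigraph provides the required continuity, by the theorem of Robinson [9] and Ursescu [10]. Further continuity criteria for cone-convex mappings are collected by Nikodem [11].

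Long, Peng and Li [12, Theorem 3.2] proposed to dispense with continuity altogether and to impose three conditions on the contingent derivative. Their proof uses, without justification, that the epigraph of this derivative has an interior point. The statement is nevertheless not affected by the example in [8], because discontinuous linear functionals violate its hypotheses. A contingent derivative always has a closed graph, and the question is whether this closedness suffices. The Robinson–Ursescu theorem does not decide it, since the graph need not be convex and the epigraph need not be closed.

In this paper we answer the question for all Banach spaces $X$ and $Y$ with $\dim X=\infty$. The answer depends neither on $X$, nor on the ordering cone, nor on the geometry of $Y$: the statement holds exactly when the density of $Y$ is below one fixed cardinal $\mathfrak w$ (Theorem 4.2). The same cardinal decides whether a closed graph can replace upper semicontinuity for cone-convex mappings. We bound $\mathfrak w$ from below by the covering numbers for category and measure, and from above by the continuum (Theorem 3.1). Consequently, the statement is true for separable $Y$, fails for a single-valued mapping from $\ell_2$ to $\ell_\infty$, and is undecidable in ZFC for a Hilbert space $Y$ of density $\aleph_1$ ordered by the Lorentz cone. We also show that it fails on every non-barrelled normed space as soon as $\dim Y\ge2$.

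## 2 Preliminaries

In what follows, $X$ and $Y$ are real normed spaces, and $C\subset Y$ is a proper, closed, convex and pointed cone with $\operatorname{int}C\ne\emptyset$. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere of $X$, and $L(X,Y)$ for the space of continuous linear operators. The density $\operatorname{dens}M$ of a metric space $M$ is the least cardinality of a dense subset. We put $\mathbb N=\{1,2,\dots\}$ and $\mathfrak c=2^{\aleph_0}$. Sublinear functionals are finite everywhere. We work in ZFC, and consistency statements are relative to the consistency of ZFC.

Let $K\subset X$ be convex, and let $F:K\rightrightarrows Y$ have graph $\operatorname{Gr}F$. Its epigraph is $\operatorname{epi}F:=\operatorname{Gr}F+(\{0\}\times C)$.

**Definition 2.1** [13] The contingent derivative of $F$ at $(x_0,y_0)\in\operatorname{Gr}F$ is defined as follows: $y\in DF(x_0,y_0)(x)$ iff there are $t_n>0$ and $(x_n,y_n)\in\operatorname{Gr}F$ with
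$$(x_n,y_n)\to(x_0,y_0),\qquad t_n(x_n-x_0,\,y_n-y_0)\to(x,y).$$

**Remark 2.1** The graph of $DF(x_0,y_0)$ is a closed cone. If $\operatorname{Gr}F$ is itself a closed cone, then $DF(0,0)=F$.

**Definition 2.2** The mapping $F$ is $C$-convex on $K$ iff
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+C,\quad\forall x,x'\in K,\ \lambda\in[0,1].$$

The next notion describes the optimal value functions of problems with closed constraints and a complete decision space of prescribed density. It is a version for functions of the $\kappa$-Suslin sets of descriptive set theory.

**Definition 2.3** Let $E$ be a metric space and $\kappa$ an infinite cardinal. A function $p:E\to\mathbb R$ is *$\kappa$-marginal* iff there are a complete metric space $M$ with $\operatorname{dens}M\le\kappa$ and a closed set $P\subset E\times\mathbb R\times M$ such that
$$p(x)=\inf\{t:(x,t,m)\in P\text{ for some }m\in M\},\quad\forall x\in E.\tag{1}$$
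We denote by $\mathfrak w$ the least infinite $\kappa$ for which $\ell_2$ carries a discontinuous $\kappa$-marginal sublinear functional.

**Remark 2.2** Every function $p:\ell_2\to\mathbb R$ is $\mathfrak c$-marginal: let $M$ be $\ell_2$ with the discrete metric, and let $P=\{(x,p(x),x):x\in\ell_2\}$. Since discontinuous linear functionals exist, $\mathfrak w$ is well defined and $\mathfrak w\le\mathfrak c$.

**Lemma 2.1** *Let $p,p_1,p_2:E\to\mathbb R$ be $\kappa$-marginal.*

(i) *Continuous functions, $p_1+p_2$, $\max\{p_1,p_2\}$, and $p\circ R$ for a continuous mapping $R$ from a metric space into $E$, are $\kappa$-marginal.*

(ii) *If $g:E\times\mathbb R_+\to\mathbb R$ is $\kappa$-marginal and $\inf_{\lambda\ge0}g(\cdot,\lambda)$ is finite, then this infimum is $\kappa$-marginal.*

(iii) *If $E$ is complete and separable, then each nonempty set $\{x:p(x)<a\}$ is a continuous image of a complete metric space of density at most $\kappa$.*

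*Proof* (i) A continuous function is represented by its graph. If $P_i$ and $M_i$ represent $p_i$, use $M=\mathbb R^2\times M_1\times M_2$ and the constraints $(x,t_i,m_i)\in P_i$, together with $t=t_1+t_2$ or $t=\max\{t_1,t_2\}$. For the composition, use the constraint $(R(x),t,m)\in P$.

(ii) Replace $M$ by $\mathbb R_+\times M$.

(iii) The set is the projection on $E$ of $\{(x,t,m,n)\in P\times\mathbb N:t\le a-1/n\}$. □

The space $\ell_2$ plays no special role in Definition 2.3.

**Lemma 2.2** *For an infinite-dimensional Banach space $X$ and an infinite cardinal $\kappa$, the following are equivalent:*

(i) *$\kappa\ge\mathfrak w$;*

(ii) *$X$ carries a discontinuous $\kappa$-marginal sublinear functional;*

(iii) *$X$ carries a $\kappa$-marginal sublinear functional that is unbounded below on $S_X$.*

*Proof* Clearly (iii) implies (ii). It therefore suffices to prove (iii) for $X$ whenever some Banach space $E$ carries a discontinuous $\kappa$-marginal sublinear functional $p_0$.

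The seminorm $q_0(z):=\max\{p_0(z),p_0(-z)\}$ is $\kappa$-marginal. It is discontinuous, because $|p_0(z)-p_0(z')|\le q_0(z-z')$. Take a biorthogonal sequence $(x_n,x_n^*)$ in $S_X\times X^*$, and choose $z_n\in E$ with
$$\|z_n\|\le 2^{-n}/\|x_n^*\|,\qquad q_0(z_n)\ge n.$$
Then $q(x):=q_0\big(\sum_n x_n^*(x)z_n\big)$ is a $\kappa$-marginal seminorm on $X$, and $q(x_n)\ge n$.

By the Baire theorem, a lower semicontinuous seminorm on $X$ is continuous. Hence there are $\delta>0$ and $u_k\to u$ with $q(u_k)\le q(u)-\delta$. Put
$$p(x):=\inf_{\lambda\ge0}\big(q(x+\lambda u)-\lambda q(u)\big).$$
Then $-q\le p\le q$, the functional $p$ is sublinear, and it is $\kappa$-marginal by Lemma 2.1. Taking $\lambda=1$ gives $p(u_k-u)\le-\delta$. Thus $p$ is unbounded below on $S_X$. □

The following lemma combines two standard constructions.

**Lemma 2.3** *Let $\kappa$ be uncountable, let $Z$ be a Banach space, and let $M$ be a nonempty complete metric space with $\operatorname{dens}M\le\kappa\le\operatorname{dens}Z$. Then $M$ is a continuous image of a closed subset of $B_Z$.*

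*Proof* The closed span of fewer than $\kappa$ vectors is a proper subspace of $Z$. Riesz's lemma and transfinite recursion thus give unit vectors $v_\alpha$, $\alpha<\kappa$, at mutual distances at least $1/2$. Equip $\kappa^{\mathbb N}$ with the complete metric $\rho(a,b)=10^{-n}$, where $n$ is the first index with $a_n\ne b_n$. The mapping $\theta(a):=\sum_n10^{-n}v_{a_n}$ takes values in $B_Z$ and satisfies
$$\tfrac5{18}\rho(a,b)\le\|\theta(a)-\theta(b)\|\le\tfrac{20}9\rho(a,b).$$
So it is a homeomorphism onto a closed set.

Let $\{m_\alpha:\alpha<\kappa\}$ be dense in $(M,d)$. The sequences $a$ with $d(m_{a_n},m_{a_{n+1}})\le2^{-n}$ for all $n$ form a closed subset of $\kappa^{\mathbb N}$, and $a\mapsto\lim_n m_{a_n}$ maps this subset continuously onto $M$. □

Let $\Omega=\{0,1\}^{\mathbb N}$, with coordinatewise addition modulo 2 and Haar measure, and let $\delta_n\in\Omega$ be the $n$th unit vector. We denote by $\mathcal M$ and $\mathcal N$ the ideals of meager and of null subsets of $\Omega$. For either ideal $\mathcal I$, the covering number $\operatorname{cov}(\mathcal I)$ is the least number of members of $\mathcal I$ that cover $\Omega$. Both numbers are uncountable, and both equal $\mathfrak c$ under Martin's axiom [14]. We need three classical facts; see [14, 15].

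**Lemma 2.4** *Let $\mathcal I\in\{\mathcal M,\mathcal N\}$.*

(i) (Countable chain condition) *Every family $\mathcal B$ of Borel sets has a countable subfamily whose union $U$ satisfies $B\setminus U\in\mathcal I$ for all $B\in\mathcal B$.*

(ii) (Zero–one law) *If $B\notin\mathcal I$ is Borel, then its translates by the finitely supported elements cover $\Omega$ up to a member of $\mathcal I$.*

(iii) (Steinhaus–Pettis) *If $B\notin\mathcal I$ is Borel, then $B\cap(B+\delta_n)\notin\mathcal I$ for all large $n$.*

## 3 Existence of Weak Subgradients

This section contains the lower bound for $\mathfrak w$ and the existence theorem below $\mathfrak w$.

**Theorem 3.1** *One has $\max\{\operatorname{cov}(\mathcal M),\operatorname{cov}(\mathcal N)\}\le\mathfrak w\le\mathfrak c$. In particular, $\mathfrak w$ is uncountable.*

*Proof* The upper bound is Remark 2.2. Suppose that $\kappa:=\mathfrak w<\operatorname{cov}(\mathcal I)$, where $\mathcal I\in\{\mathcal M,\mathcal N\}$. Let $\mathcal J$ consist of the sets covered by $\kappa$ members of $\mathcal I$. This ideal is translation invariant, is closed under unions of $\kappa$ sets, and does not contain $\Omega$. By Lemma 2.4(ii), every Borel set in $\mathcal J$ belongs to $\mathcal I$.

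Let $\mathcal A$ consist of the sets whose symmetric difference with some Borel set lies in $\mathcal J$. It is closed under complements and, by Lemma 2.4(i), under unions of $\kappa$ sets. We reach a contradiction in three steps.

(I) *For each $A\subset\Omega$ there is $\widehat A\in\mathcal A$ with $A\subset\widehat A\subset\operatorname{cl}A$ such that every member of $\mathcal A$ contained in $\widehat A\setminus A$ lies in $\mathcal J$.*

Apply Lemma 2.4(i) to the family of Borel sets $B$ with $B\cap A\in\mathcal J$. The resulting set $U$ satisfies $U\cap A\in\mathcal J$, so
$$\widehat A:=A\cup(\operatorname{cl}A\setminus U)\in\mathcal A.$$
Let $A'\subset\widehat A\setminus A$, and let $B$ be Borel with $A'\triangle B\in\mathcal J$. Then $B\cap A\subset B\setminus A'\in\mathcal J$, and hence $B\setminus U\in\mathcal I$. Since $A'$ misses $U$, we get $A'\subset(A'\setminus B)\cup(B\setminus U)\in\mathcal J$.

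(II) *If $M$ is a nonempty complete metric space with $\operatorname{dens}M\le\kappa$ and $\pi:M\to\Omega$ is continuous, then $\pi(M)\in\mathcal A$.*

Take a base $\mathcal V$ of nonempty open subsets of $M$ with $M\in\mathcal V$ and $|\mathcal V|\le\kappa$. For $V\in\mathcal V$ and $n\in\mathbb N$, put $H_V:=\widehat{\pi(V)}$ and
$$N_{V,n}:=H_V\setminus\bigcup\{H_{V'}:V'\in\mathcal V,\ \operatorname{cl}V'\subset V,\ \operatorname{diam}V'<1/n\}.$$
This set belongs to $\mathcal A$ and misses $\pi(V)$, so it lies in $\mathcal J$ by (I). The union $N$ of all the sets $N_{V,n}$ therefore lies in $\mathcal J$.

Let $a\in H_M\setminus N$. Starting from $V_0=M$, we can choose $V_n\in\mathcal V$ with
$$\operatorname{cl}V_n\subset V_{n-1},\qquad\operatorname{diam}V_n<1/n,\qquad a\in H_{V_n}\subset\operatorname{cl}\pi(V_n).$$
By completeness, the sets $V_n$ shrink to a point $m$, and continuity gives $a=\pi(m)$. Thus $H_M\setminus N\subset\pi(M)\subset H_M$, which proves (II).

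(III) *The contradiction.*

Symmetrizing as in Lemma 2.2, we obtain a discontinuous $\kappa$-marginal seminorm $q$ on $\ell_2$. Choose $z_n$ with $\|z_n\|\le2^{-n}$ and $q(z_n)\ge n$, and define the continuous mapping $\Phi:\Omega\to\ell_2$ by $\Phi(a):=\sum_na_nz_n$. For some $j\in\mathbb N$, the set
$$A:=\{a\in\Omega:q(\Phi(a))<j\}$$
is not in $\mathcal J$. By Lemma 2.1 and (II), there is a Borel set $B$ with $A\triangle B\in\mathcal J$, and necessarily $B\notin\mathcal I$.

For all large $n$, the Borel set $B\cap(B+\delta_n)$ is not in $\mathcal I$, hence not in $\mathcal J$. So there is $a\in A$ with $a+\delta_n\in A$. Since $\Phi(a+\delta_n)-\Phi(a)=\pm z_n$, we obtain $n\le q(z_n)<2j$ for all large $n$, which is impossible. □

**Remark 3.1** Steps (I) and (II) adapt Marczewski's proof that the Suslin operation preserves measurability and the Baire property; see [15, Sect. 29]. The use of Martin's axiom to extend such regularity beyond analytic sets goes back to Martin and Solovay [16].

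From now on, $K\subset X$ is convex, $x_0\in\operatorname{int}K$, the mapping $F:K\rightrightarrows Y$ has nonempty values, and $y_0\in F(x_0)$.

**Definition 3.1** [3] The weak subdifferential $\partial^wF(x_0)$ consists of all $T\in L(X,Y)$ such that
$$\big(F(x)-F(x_0)-T(x-x_0)\big)\cap(-\operatorname{int}C)=\emptyset,\quad\forall x\in K.$$
Its elements are the weak subgradients of $F$ at $x_0$.

We consider two sets of hypotheses. The first is that of [12, Theorem 3.2].

**(H1)** The following three conditions hold:

(i) $DF(x_0,y_0)$ is $C$-convex on $K-x_0$;

(ii) $DF(x_0,y_0)(0)\cap(-\operatorname{int}C)=\emptyset$;

(iii) $F(x)-F(x_0)\subset DF(x_0,y_0)(x-x_0)+C$ for all $x\in K$.

The second adds a closed graph to conditions used by Li and Guo [7]; see [12, Remark 3.2].

**(H2)** $F$ is $C$-convex, $\operatorname{Gr}F$ is closed in $X\times Y$, the set $F(x_0)-C$ is convex, and $F(x_0)\cap(F(x_0)-\operatorname{int}C)=\emptyset$.

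**Theorem 3.2** *Let $X$ and $Y$ be Banach spaces with $\operatorname{dens}Y<\mathfrak w$. If* (H1) *or* (H2) *holds, then $\partial^wF(x_0)\ne\emptyset$. More precisely, for each $e\in\operatorname{int}C$ there is a weak subgradient of the form $x^*(\cdot)e$ with $x^*\in X^*$.*

*Proof* Put $\kappa:=\operatorname{dens}Y$. Using the scalarization of Gerth and Weidner [17], define
$$\varphi(h):=\inf\{t:te\in F(x_0+h)-F(x_0)+C\},\quad h\in K-x_0.$$
Since $e\in\operatorname{int}C$, we have $\varphi<+\infty$. In each case, we first find a $\kappa$-marginal sublinear functional $p$ on $X$ with $p\le\varphi$ on $K-x_0$.

(I) *Assume* (H1). Let $G:=DF(x_0,y_0)$. By (i), (iii) and positive homogeneity, $G$ has nonempty values on all of $X$, and $G(x)+G(x')\subset G(x+x')+C$. Hence
$$p(x):=\inf\{t:te\in G(x)+C\}\in[-\infty,+\infty)$$
is subadditive and positively homogeneous. Condition (ii) and $0\in G(0)$ give $p(0)=0$. Thus $0\le p(x)+p(-x)$, and $p$ is finite. Condition (iii) gives $p\le\varphi$. Finally, (1) holds with $M=Y$ and the closed set
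$$P=\{(x,t,y):y\in G(x),\ te-y\in C\}.$$

(II) *Assume* (H2). The two convexity assumptions make the graph of $h\mapsto F(x_0+h)-F(x_0)+C$ convex, so $\varphi$ is convex. The last assumption gives $\varphi(0)=0$. As $0\in\operatorname{int}(K-x_0)$, the function $\varphi$ is finite. Its directional derivative at $0$,
$$p(x)=\inf\{n\varphi(x/n):n\in\mathbb N,\ x_0+x/n\in K\},$$
is then finite and sublinear, and $p\le\varphi$. Formula (1) holds with $M=\mathbb N\times Y\times Y$ and the closed set of all $(x,t,n,y,y')$ such that
$$(x_0+x/n,y)\in\operatorname{Gr}F,\qquad(x_0,y')\in\operatorname{Gr}F,\qquad te-n(y-y')\in C.$$

(III) *Construction of the subgradient.* The functional $p$ is continuous. This is automatic if $\dim X<\infty$, and it follows from Lemma 2.2 otherwise. The Hahn–Banach theorem gives $x^*\in X^*$ with $x^*\le p$. Suppose that $v\in F(x_0+h)-F(x_0)$ and $x^*(h)e-v\in\operatorname{int}C$. Then $(x^*(h)-\varepsilon)e\in v+C$ for some $\varepsilon>0$. Hence $\varphi(h)<x^*(h)\le p(h)$, a contradiction. So $x^*(\cdot)e\in\partial^wF(x_0)$. □

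**Remark 3.2** Completeness and density were used only to find a continuous linear minorant of $p$. In two cases they are not needed.

First, suppose that for some $a\in Y$ the set $F(x)$ meets $a-C$ for all $x$ near $x_0$. Then $\varphi$ is bounded above near $0$, and $p$ is continuous.

Second, let $Y=\mathbb R$ and $C=\mathbb R_+$, and assume (H1). If $p$ were unbounded below on $S_X$, there would be $u_n\in S_X$ and $y_n\in G(u_n)$ with $y_n\to-\infty$. Then $(u_n,y_n)/|y_n|\to(0,-1)\in\operatorname{Gr}G$, contrary to (ii). So $p\ge-L\|\cdot\|$ for some $L>0$, and the sandwich theorem gives the minorant. Thus, in contrast with [8], there is no scalar counterexample under (H1).

**Remark 3.3** The other existence theorem of Long, Peng and Li [12, Theorem 3.1] is correct. It assumes that $F(K)-y_0$ lies in the closed cone $W:=Y\setminus(-\operatorname{int}C)$. All values of $DF(x_0,y_0)$ then lie in $W$. Since $W+C\subset W$, condition (iii) already gives $0\in\partial^wF(x_0)$. The convexity and boundedness assumptions of that theorem can therefore be omitted.

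## 4 Nonexistence of Weak Subgradients

We now show that the bound in Theorem 3.2 is exact for every ordering cone. One construction serves both for this purpose and for incomplete spaces.

Let $\dim Y\ge2$, and fix $e$ with $e+B_Y\subset\operatorname{int}C$. The connected set $Y\setminus\{0\}$ contains $e\in\operatorname{int}C$ and $-e\notin C$, so $C$ has a boundary point $r\ne0$. Since $C$ is pointed,
$$\mathbb Rr\cap\operatorname{int}C=\emptyset.\tag{2}$$
In particular, $e$ and $r$ are linearly independent. Fix a closed subspace $Z$ such that $Y=\mathbb Re\oplus\mathbb Rr\oplus Z$ with continuous projections.

**Theorem 4.1** *Let $X$ and $Y$ be normed spaces with $\dim Y\ge2$, and let $e,r,Z$ be as above. Let $p:X\to\mathbb R$ be sublinear and unbounded below on $S_X$. Suppose that there are closed sets $P_k\subset X\times\mathbb R\times B_Z$, $k\in\mathbb N$, with*
$$p(u)=\inf\{t:(u,t,z)\in P_k\text{ for some }k\text{ and }z\},\quad\forall u\in S_X.\tag{3}$$
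*Then, with $K=X$ and $(x_0,y_0)=(0,0)$, the following exist:*

(i) *a mapping $G:X\rightrightarrows Y$ that satisfies* (H1) *and* (H2)*, with $DG(0,0)=G$ and $\partial^wG(0)=\emptyset$;*

(ii) *a single-valued mapping $g:X\to Y$ that satisfies* (H1)*, with $\partial^wg(0)=\emptyset$.*

*Proof* For $u\in S_X$, let $G(u)$ be the set of all vectors
$$te+\tau(e+z)-sr,\quad\text{where }k\in\mathbb N,\ (u,t,z)\in P_k,\ 0<\tau\le1,\ s\ge k+t^2+1/\tau.\tag{4}$$
Put $G(\lambda u):=\lambda G(u)$ for $\lambda>0$, and $G(0):=-\mathbb R_+r$. The term $\tau z$ records the parameter $z$ in the value. It can be made small only by moving far in the direction $-r$. This keeps the graph closed, while the record disappears once $C$ is added. We verify the assertions in five steps.

(I) *The graph of $G$ is a closed cone.*

Let $y_n\in G(x_n)$ and $(x_n,y_n)\to(x,y)$. Since $G(0)$ is closed, we may assume that $x_n=\lambda_nu_n$ with $\lambda_n>0$ and $u_n\in S_X$. Write
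$$y_n=\lambda_n\big(t_ne+\tau_n(e+z_n)-s_nr\big)$$
as in (4), with indices $k_n$. Since the projections are continuous, $\lambda_ns_n$ converges to some $\sigma\ge0$, and $\lambda_n\tau_nz_n$ converges in $Z$.

If $x=0$, then $\lambda_n\to0$ and $(\lambda_nt_n)^2\le\lambda_n(\lambda_ns_n)\to0$. Hence $y=-\sigma r\in G(0)$.

If $x\ne0$, then $\lambda_n\to\|x\|$, $u_n\to u:=x/\|x\|$, and $s_n$ converges to some $s$. By (4), the sequences $k_n$, $t_n$ and $1/\tau_n$ are bounded. Along a subsequence, $k_n=k$, $t_n\to t$ and $\tau_n\to\tau\in(0,1]$. It follows that $z_n\to z\in B_Z$. Then $(u,t,z)\in P_k$ and $s\ge k+t^2+1/\tau$, so $y\in G(x)$.

(II) *With $C_r:=\operatorname{int}C+\mathbb Rr$, we have*
$$G(x)+C=p(x)e+C_r,\quad\forall x\ne0.\tag{5}$$

By homogeneity, let $x=u\in S_X$. In (4) we have $t\ge p(u)$ and $\tau(e+z)\in\operatorname{int}C$, which gives the inclusion $\subset$. For the converse, choose $(u,t_j,z_j)\in P_{k_j}$ with $t_j\to p(u)$, and put
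$$s_j:=k_j+t_j^2+j,\qquad y_j(u):=t_je+\tfrac1j(e+z_j)-s_jr\in G(u).$$
If $y=p(u)e+c+\beta r$ with $c\in\operatorname{int}C$ and $\beta\in\mathbb R$, then
$$y-y_j(u)=\big[c-(t_j-p(u))e-\tfrac1j(e+z_j)\big]+(\beta+s_j)r.$$
The bracket tends to $c$, and $s_j\to\infty$. Therefore
$$y\in p(u)e+C_r\ \Longrightarrow\ y-y_j(u)\in\operatorname{int}C\ \text{ for all large }j.\tag{6}$$
This proves (5).

(III) *$G$ satisfies* (H1) *and* (H2).

Since $C_r\subset C-\mathbb R_+r$, the inclusion $p(v)e+C_r\subset G(v)+C$ holds for every $v\in X$, including $v=0$. Moreover, $C_r+C_r\subset C_r$ and $C_r+G(0)=C_r$. If $x$ and $x'$ are not both zero, (5) and the subadditivity of $p$ give
$$G(x)+G(x')\subset(p(x)+p(x'))e+C_r\subset p(x+x')e+C_r\subset G(x+x')+C.$$
Also $G(0)+G(0)=G(0)$. Thus $G$ is $C$-convex, and $DG(0,0)=G$ by (I) and Remark 2.1. The remaining conditions follow from (2) and the relations
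$$G(x)-G(0)\subset G(x)+C,\qquad G(0)-C=-C,\qquad G(0)-G(0)=\mathbb Rr.$$

(IV) *$\partial^wG(0)=\emptyset$.*

Let $T\in L(X,Y)$, and choose $u\in S_X$ with $p(u)<-\|T\|$. Then
$$Tu-p(u)e\in|p(u)|(e+B_Y)\subset C_r.$$
By (6), there is $j$ with
$$y_j(u)-Tu\in-\operatorname{int}C.\tag{7}$$
As $0\in G(0)$, the operator $T$ is not a weak subgradient.

(V) *The single-valued mapping.*

Let $\nu:(0,\infty)\to\mathbb N$ take each value at arbitrarily small arguments. Define
$$g(0):=0,\qquad g(\lambda u):=\lambda y_{\nu(\lambda)}(u)\quad(\lambda>0,\ u\in S_X),$$
and put $H:=Dg(0,0)$. By (I), $\operatorname{Gr}H\subset\operatorname{Gr}G$. By the choice of $\nu$, we have $y_j(u)\in H(u)$ for all $j$ and $u$. In particular, $g(x)\in H(x)$ for all $x$.

Since $(u,y_j(u))/s_j\to(0,-r)$, we have $H(0)=G(0)$. Together with (5) and (6), this gives $H(x)+C=G(x)+C$ for all $x$. Hence $H$ is $C$-convex, and $g$ satisfies (H1).

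Finally, given $T\in L(X,Y)$, take $u$ and $j$ as in (7), and $\lambda$ with $\nu(\lambda)=j$. Then $g(\lambda u)-T(\lambda u)\in-\operatorname{int}C$. □

We can now state the main result.

**Theorem 4.2** *Let $X$ and $Y$ be Banach spaces with $\dim X=\infty$, and let $C\subset Y$ be any proper, closed, convex and pointed cone with nonempty interior. The following are equivalent:*

(i) *every set-valued mapping satisfying* (H1) *has a weak subgradient at $x_0$;*

(ii) *every single-valued mapping satisfying* (H1) *has a weak subgradient at $x_0$;*

(iii) *every set-valued mapping satisfying* (H2) *has a weak subgradient at $x_0$;*

(iv) *$\operatorname{dens}Y<\mathfrak w$.*

*Proof* By Theorem 3.2, (iv) implies the other three statements. Suppose that $\operatorname{dens}Y\ge\mathfrak w$. By Theorem 3.1, $Y$ is nonseparable. So we can choose $e,r,Z$ as above, and $\operatorname{dens}Z=\operatorname{dens}Y$.

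Lemma 2.2 gives a $\mathfrak w$-marginal sublinear functional $p$ on $X$ that is unbounded below on $S_X$. Let $P$ and $M$ represent it as in (1). By Lemma 2.3, there are a closed set $N\subset B_Z$ and a continuous surjection $\psi:N\to M$. The closed sets
$$P_k:=\{(x,t,z):z\in N,\ (x,t,\psi(z))\in P\},\quad k\in\mathbb N,$$
satisfy (3). By Theorem 4.1, each of (i)–(iii) fails. □

**Corollary 4.1** *In the setting of Theorem 4.2, statements* (i)–(iii) *are true if $Y$ is separable, and false if $\operatorname{dens}Y\ge\mathfrak c$. For*
$$X=\ell_2,\qquad Y=\mathbb R\times\ell_2(\omega_1),\qquad C=\{(t,z):t\ge\|z\|\},$$
*each of them is independent of ZFC.*

*Proof* The first assertion follows from $\aleph_1\le\mathfrak w\le\mathfrak c$. In the second, $\operatorname{dens}Y=\aleph_1$. Under the continuum hypothesis, $\mathfrak w=\aleph_1$, and the statements are false. Under Martin's axiom with $\mathfrak c>\aleph_1$, Theorem 3.1 gives $\mathfrak w=\mathfrak c$, and they are true. Each of these assumptions is consistent with ZFC [14]. □

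For the componentwise order on $\ell_\infty$, the counterexample has a simple form and convex values.

**Example 4.1** Let $X=\ell_2$, $Y=\ell_\infty$, and let $C$ be the nonnegative cone. Take
$$e=(2,2,2,\dots),\qquad r=(0,1,1,\dots),\qquad Z=\{z:z_1=z_2=0\}.$$
Let $f$ be a discontinuous linear functional on $X$, and let $v_u\in Z$, $u\in S_X$, be distinct sequences of zeros and ones. The set $P_k:=\{(u,f(u),v_u):u\in S_X\}$ is closed, because the $v_u$ are at mutual distance one. Formula (4) becomes
$$G(u)=\{f(u)e+\tau(e+v_u)-sr:0<\tau\le1,\ s\ge1+f(u)^2+1/\tau\}.$$
All values of $G$ are closed convex sets of dimension at most two. Both (H1) and (H2) hold, but $\partial^wG(0)=\emptyset$.

The lower bound of Theorem 3.1 is attained under Martin's axiom. It can also be attained strictly below the continuum, so the condition $\operatorname{dens}Y<\mathfrak c$ is not provably sufficient in Theorem 3.2.

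**Proposition 4.1** *It is consistent with ZFC that $\mathfrak w=\aleph_1<\mathfrak c$.*

*Proof* A hypergraph is a family of nonempty finite sets, and a set is independent if it contains no member of the family. Schilhan [18, Theorem 1.2] proved that, after the countable support iteration of Sacks forcing of length $\omega_2$ over the constructible universe, every analytic hypergraph on a Polish space has a $\boldsymbol\Delta^1_2$ maximal independent set. In this model, $\mathfrak c=\aleph_2$.

Apply this to the Borel hypergraph of linearly dependent finite subsets of $\ell_2$. We obtain a $\boldsymbol\Delta^1_2$ Hamel basis $B$. Choose distinct $b_n\in B$, and define a Borel function $\gamma$ on $\ell_2$ by $\gamma(b_n)=n\|b_n\|$ and $\gamma=0$ elsewhere. The linear extension $f$ of $\gamma|_B$ is discontinuous. Its graph consists of the finite sums $\sum_i\lambda_i(v_i,\gamma(v_i))$ with $\lambda_i\in\mathbb R$ and $v_i\in B$, so it is a $\boldsymbol\Sigma^1_2$ set.

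Every $\boldsymbol\Sigma^1_2$ set is a union of $\aleph_1$ Borel sets [14, Chap. 25], and every nonempty Borel set is a continuous image of $\mathbb N^{\mathbb N}$. Hence $\operatorname{Gr}f=\pi(M)$ for a continuous mapping $\pi$ on $M=\omega_1\times\mathbb N^{\mathbb N}$, where $\omega_1$ is discrete. The closed set $P=\{(\pi(m),m):m\in M\}$ shows that $f$ is $\aleph_1$-marginal. Thus $\mathfrak w\le\aleph_1$, and equality follows from Theorem 3.1. □

We finish with the completeness assumptions. Without completeness of $X$, two objectives suffice for a counterexample under (H1). By Remark 3.2, one does not.

**Theorem 4.3** *Let $X$ be a normed space that is not barrelled, and let $\dim Y\ge2$. Then mappings $G$ and $g$ as in Theorem 4.1 exist.*

*Proof* Since $X$ is not barrelled, there is a pointwise bounded sequence $(x_n^*)$ in $X^*$ with $\sup_n\|x_n^*\|=\infty$. For $a\in\ell_1$, the series $\sum_na_nx_n^*$ converges pointwise. If all these sums were continuous, they would define an operator $\ell_1\to X^*$ with closed graph. This operator would be bounded, which is impossible.

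So some discontinuous linear functional $f$ is the pointwise limit of a sequence $(f_n)$ in $X^*$. Apply Theorem 4.1 to $p=f$ and
$$P_k:=\{(x,t,0):f_n(x)\le t\text{ for all }n\ge k\}.\qquad\square$$

**Remark 4.1** For (H2) alone, failure on some incomplete spaces is known even for $Y=\mathbb R$: Wachsmuth [19] constructed a finite, lower semicontinuous convex function with empty subdifferential. By Remark 3.2, such an example cannot satisfy (H1).

The following elementary example refutes [12, Theorem 3.2] directly.

**Example 4.2** Let $X$ be the space of finitely supported sequences with the $\ell_2$-norm, let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$, and put
$$F(x):=\Big\{\Big(\sum_ix_i,\,-s\Big):s\ge\sum_ii|x_i|\Big\}.$$
The graph is a convex cone. It is closed, by Fatou's lemma and the tail estimate $\sum_{i>n}|x_i|\le s/n$. Thus $DF(0,0)=F$, and (H1) holds because $F(0)=\{0\}\times(-\mathbb R_+)$.

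Let $T=(T_1,T_2)\in L(X,\mathbb R^2)$. Since $x\mapsto\sum_ix_i$ is linear and discontinuous, there is $x$ with $\sum_ix_i<T_1x$. For large $s$, both coordinates of $(\sum_ix_i,-s)-Tx$ are negative. Hence $\partial^wF(0)=\emptyset$. Note that
$$\operatorname{epi}F=\Big\{(x,y):y_1\ge\sum_ix_i\Big\}$$
has empty interior, contrary to what is asserted in the proof in [12].

**Example 4.3** Barrelledness of $X$ is not sufficient either. Choose $v\in\ell_1\setminus\ell_{1/2}$, and give $X=\ell_{1/2}+\mathbb Rv$ the $\ell_1$-norm. A pointwise bounded subset of $X^*=\ell_\infty$ is equicontinuous on $\ell_{1/2}$ with its usual complete metric. It is therefore uniformly bounded on the unit coordinate vectors, that is, norm bounded. So $X$ is barrelled.

The functional $f(h+tv):=t$, where $h\in\ell_{1/2}$, has dense kernel and is thus discontinuous. The sets
$$P_k:=\Big\{(x,t,0):\sum_i|x_i-tv_i|^{1/2}\le k\Big\}$$
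are closed and satisfy (3) with $p=f$. Theorem 4.1 applies whenever $\dim Y\ge2$.

**Example 4.4** Completeness of $Y$ cannot be omitted, even for separable $Y$. Let $f$ be a discontinuous linear functional on $X=\ell_2$, and give $Z=\operatorname{Gr}f\subset\ell_2\times\mathbb R$ the norm $\|x\|+|t|$. Let $Y=\mathbb R^2\times Z$ with the maximum norm, and take
$$C=\{(a,b,z):a\ge\max\{|b|,\|z\|\}\},\qquad e=(3,0,0),\qquad r=(1,1,0).$$
The space $Y$ is separable. The set
$$P_k:=\{(u,t,z)\in S_X\times\mathbb R\times B_Z:(1+|t|)z=(u,t)\}$$
is closed, and for $u\in S_X$ it contains a triple $(u,t,z)$ exactly when $t=f(u)$. Theorem 4.1 applies with $p=f$.

## 5 Conclusions

For Banach spaces with infinite-dimensional domain space, the continuity assumptions can be removed in the way proposed by Long, Peng and Li [12] exactly when the image space has density less than $\mathfrak w$. The same threshold applies to cone-convex mappings with closed graph under (H2), and it is the same for all ordering cones considered. The admissible range contains all separable Banach image spaces and none of density at least $\mathfrak c$, and ZFC does not decide whether it contains those of density $\aleph_1$. We have computed $\mathfrak w$ under Martin's axiom and in the Sacks model over the constructible universe, but we have not identified it in ZFC with a previously studied cardinal. It also remains open whether linear functionals in Definition 2.3 give the same cardinal as sublinear ones.
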